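# Divergence rate fields of stochastic flows: sharp continuity criteria and the accuracy and time horizon of linearisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branicki and Uda measure local expansion in a stochastic flow by the $\varphi$-divergence between a cloud of perturbations of size $\varepsilon$ and its image. They state that the resulting field is separately continuous in time and space and tends to the field of the derivative flow as $\varepsilon\to0$. We sharpen this for Gaussian-regularised clouds in $\mathbb R^d$. We determine exactly which $\varphi$ always give finite, jointly continuous fields, both for arbitrary flows of diffeomorphisms and for SDEs whose coefficients have bounded first and second derivatives. When all derivatives of the coefficients are bounded, and those of $\varphi$ obey a matching growth condition, the field is smooth in space and has a complete expansion in $\varepsilon^2$. For the Kullback–Leibler divergence, bounded coefficients and a moment Lyapunov function with $\Lambda(2)>0$, we show that, to leading order in time, linearisation is valid until $\log(1/\varepsilon)/\Lambda'(2+)$ and fails after $\log(1/\varepsilon)/\Lambda'(2-)$. For smooth autonomous periodic SDEs with a non-degenerate projective process, these times coincide and the transition has a Gaussian profile.

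## 1. Introduction

Let $\phi_{s,t}$ be random diffeomorphisms of $\mathbb R^d$ satisfying
$$\phi_{s,s}=\mathrm{id},\qquad \phi_{s,t}=\phi_{u,t}\circ\phi_{s,u}.\tag{1.1}$$
An error $y$ in the initial condition $x$ grows by time $t$ into $\Phi^x_{t_0,t}(y)=\phi_{t_0,t}(x+y)-\phi_{t_0,t}(x)$. Branicki and Uda [6] draw the error from a distribution of width $\varepsilon$ and compare its laws at times $t$ and $t_0$ by a $\varphi$-divergence. This defines the *divergence rate field* $\mathcal R_{\varphi,\varepsilon}(x,t_0,t)$, which they use in [7] to assess trajectory-based predictions.

Their main result [6, Theorem 4.12] states that an everywhere finite field is continuous in $t$, is continuous in $x$, and converges as $\varepsilon\to0$ to the field $\mathcal R_{\varphi,0}$ of the derivative flow. It raises three questions.

**(i)** For which flows and divergences is the field finite and continuous? We shall see that finiteness alone does not imply continuity, so the hypothesis in [6] has to be replaced.

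**(ii)** How regular is the field, and how fast does it converge?

**(iii)** At a given resolution $\varepsilon$, for how long is the limit a good approximation?

Apart from [6], the closest work known to us concerns deterministic dynamics or small noise. Froyland and Padberg-Gehle [10] study an entropy-based stretching rate for deterministic flows. Sanz-Alonso and Stuart [17] bound the Kullback–Leibler (KL) divergence between a small-noise diffusion and its Gaussian approximation. Blake, Maclean and Balasuriya [4, 5] bound moments of the error made by linearising about a deterministic trajectory, and Leung [14] treats variance-based Lyapunov exponents for small noise. Here the noise need not be small, the linearised law need not be Gaussian, and in (iii) the time interval grows as $\varepsilon\to0$.

Section 2 gives the setup and outlines the results, and Section 3 collects background. Section 4 treats (i) and (ii), and Section 5 treats (iii). Section 6 works out an example and Section 7 lists open cases. Two technical proofs are in the Appendix.

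## 2. Main results

### 2.1. Basic setup and notation

Fix $\kappa>0$ and a probability density
$$\eta=e^{-V},\qquad V(y)=\frac{|y|^2}{2\kappa^2}+V_1(y),\tag{2.1}$$
where $V_1$ is smooth and even, with bounded derivatives of every order $\ge1$. Let $Y$ have density $\eta$ and be independent of the flow.

The main example is $Y=U+\kappa G$, with $U$ uniform on the unit ball and $G$ an independent standard Gaussian. In this case $-V_1$ is the logarithm of the Laplace transform of a compactly supported measure, so its derivatives are bounded. The law of $\varepsilon Y$ is then the regularised uniform measure of [6], with mollification width $\kappa\varepsilon$.

For $|\varepsilon|\le1$ put
$$F(y)=\int_0^1D\phi_{t_0,t}(x+s\varepsilon y)\,y\,ds,\qquad Z=Z^\varepsilon=F(Y).\tag{2.2}$$
Thus $F(y)=\varepsilon^{-1}\Phi^x_{t_0,t}(\varepsilon y)$ for $\varepsilon\ne0$, and $F(y)=D\phi_{t_0,t}(x)y$ for $\varepsilon=0$. Let $\rho$ be the density of $Z$, and let $r=\rho/\eta$. For a convex $\varphi:(0,\infty)\to[0,\infty)$ with $\varphi(1)=0$, define
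$$\mathcal D_{\varphi,\varepsilon}(x,t_0,t)=\int\varphi(r)\,\eta\,dz,\qquad \mathcal R_{\varphi,\varepsilon}=\frac{\mathcal D_{\varphi,\varepsilon}}{t-t_0}.\tag{2.3}$$
Divergences are invariant under dilations. So for $\varepsilon>0$, $\mathcal D_{\varphi,\varepsilon}$ is the divergence of the law of $\Phi^x_{t_0,t}(\varepsilon Y)$ from that of $\varepsilon Y$.

Three conventions should be noted when comparing with [6]. We centre the perturbation at $0$, so that the perturbed point is near $x$. We let the mollification width shrink with $\varepsilon$, since otherwise the cloud does not concentrate. We include flows on a flat torus through their periodic lifts, so separations are measured in the covering space.

### 2.2. Outline of main results

**(I)** The field is finite and jointly continuous in $(x,t,\varepsilon)$, including $\varepsilon=0$, for every flow of $C^1$-diffeomorphisms if and only if $\varphi(u)\le C(1+u)$ (Theorem 4.1). The same holds for every SDE whose coefficients have bounded first and second derivatives if and only if
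$$\varphi(u)\le u^{-o(1)}\quad(u\to0),\qquad \varphi(u)\le u\,e^{o((\log\log u)^2)}\quad(u\to\infty)$$
(Theorem 4.2). Joint continuity contains all three conclusions of [6, Theorem 4.12].

**(II)** Suppose all spatial derivatives of the coefficients are bounded. For a class of divergences that includes KL, reverse KL, Hellinger and Jensen–Shannon, the field is $C^\infty$ in $(x,\varepsilon)$ and
$$\mathcal R_{\varphi,\varepsilon}\sim\mathcal R_{\varphi,0}+\varepsilon^2\mathcal R^{(1)}+\varepsilon^4\mathcal R^{(2)}+\cdots$$
uniformly in $x$ and on bounded time intervals. The order $\varepsilon^2$ is optimal (Theorem 4.3).

**(III)** For KL, bounded coefficients with two bounded derivatives, and $\Lambda(2)>0$, the lifetime of the linearisation is set by the slope of the moment Lyapunov function $\Lambda$ at $2$ (Theorem 5.1). For smooth autonomous periodic SDEs whose projective process has a positive continuous density, we obtain the whole transition (Theorem 5.2):
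$$\frac{\mathcal R_{\mathrm{KL},\varepsilon}(x,0,t)}{\mathcal R_{\mathrm{KL},0}(x,0,t)}=\mathsf N\!\left(\frac{\log(1/\varepsilon)-\Lambda'(2)t}{\sqrt{\Lambda''(2)t}}\right)+o(1),\qquad t\to\infty .$$
Here $\mathsf N$ is the standard normal distribution function, and the error is uniform in $x$ and $\varepsilon\in(0,1]$. Only this last result requires non-degenerate noise.

## 3. General framework and background results

A *stochastic flow of $C^1$-diffeomorphisms* is a family (1.1) for which, almost surely, $\phi_{t_0,t}(x)$ and $D\phi_{t_0,t}(x)$ are continuous in $(t,x)$. For such a flow, $F$ is a diffeomorphism of $\mathbb R^d$ with $F(0)=0$ and $DF(y)=D\phi_{t_0,t}(x+\varepsilon y)$. Hence
$$\rho=\mathbb E\rho^\omega>0,\qquad \rho^\omega=\frac{\eta}{|\det DF|}\circ F^{-1}.\tag{3.1}$$

We are mainly interested in flows generated by the Itô equation
$$dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dW_t,\qquad t\ge0.\tag{3.2}$$

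**Assumption 1.** The coefficients are continuous, and their spatial derivatives of orders one and two are continuous and bounded on $[0,\infty)\times\mathbb R^d$.

**Assumption 2.** The same holds for the spatial derivatives of every order $\ge1$.

We use the following standard facts.

**Theorem 3.1** (see [13, §§4.5–4.6]). *Under Assumption 1, equation (3.2) generates a stochastic flow of $C^1$-diffeomorphisms with independent increments. Uniformly for $x\ne x'$ and $0\le t-s\le T$,*
$$\mathbb E\|D\phi_{s,t}(x)\|^p\le e^{Cp^2},\qquad \mathbb E\|D\phi_{s,t}(x)^{-1}\|^p\le C_p\qquad(p\ge1),\tag{3.3}$$
$$\mathbb E|\phi_{s,t}(x)-\phi_{s,t}(x')|^p\le C_p|x-x'|^p\qquad(p\in\mathbb R),\tag{3.4}$$
$$\mathbb E\|D\phi_{s,t}(x)-D\phi_{s,t}(x')\|^2\le C|x-x'|^2.\tag{3.5}$$
*Under Assumption 2 the flow is smooth in $x$. Each $D^k\phi_{s,t}(x)$, $k\ge1$, is jointly continuous and has uniformly bounded moments of every order.*

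The explicit constant $e^{Cp^2}$ comes from Itô's formula for the $p$-th power of the Hilbert–Schmidt norm of $D\phi$, followed by Gronwall's inequality.

**Definition 3.2 (Admissible divergences).** Put
$$w_\delta(u)=u^{-\delta}+u\exp\big(\delta(\log\log(e+u))^2\big).$$
We call $\varphi$ *admissible* if $\varphi\le C_\delta w_\delta$ for every $\delta>0$. We call it *smoothly admissible* if it is smooth and $|u^j\varphi^{(j)}(u)|\le C_{j,\delta}w_\delta(u)$ for all $j\ge0$ and $\delta>0$.

The KL generator $u\log u-u+1$ is smoothly admissible. So are the reverse KL, Hellinger and Jensen–Shannon generators. The $\chi^2$ generator $(u-1)^2$ is not admissible.

Every $\varphi$ considered here is non-increasing on $(0,1]$. On $[1,\infty)$ the ratio $\varphi(u)/u$ is non-decreasing, with a limit $\varphi'(\infty)\le\infty$. Thus $\varphi(u)\le C(1+u)$ if and only if $\varphi(0+)+\varphi'(\infty)<\infty$. For every Borel set $B$ of positive measure, Jensen's inequality gives
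$$\mathcal D_{\varphi,\varepsilon}\ge\mathbb P(Y\in B)\,\varphi\!\left(\frac{\mathbb P(Z\in B)}{\mathbb P(Y\in B)}\right).\tag{3.6}$$

**Definition 3.3 (Moment Lyapunov function).** Under Assumption 1, for $p\ge0$ let
$$m_p(t)=\sup_{s\ge0,\;x}\mathbb E\|D\phi_{s,s+t}(x)\|^p,\qquad\Lambda(p)=\lim_{t\to\infty}t^{-1}\log m_p(t).$$

The function $m_p$ is locally bounded, and it is submultiplicative by independence of increments. So the limit exists. Liouville's formula gives $\mathbb E\log\det D\phi_{s,s+t}(x)\ge-Ct$, so the limit is finite. For every $\beta>0$,
$$e^{\Lambda(p)t}\le m_p(t)\le C_{p,\beta}\,e^{(\Lambda(p)+\beta)t}.\tag{3.7}$$
By Hölder's inequality $\Lambda$ is convex, and $\Lambda(0)=0$. Finally, (2.2) and Jensen's inequality give
$$\mathbb E|Z^\varepsilon|^p\le m_p(t-t_0)\,\mathbb E|Y|^p,\qquad p\ge1.\tag{3.8}$$

## 4. Finite-time divergence rate fields

Fix $T>t_0\ge0$, and let $\Theta=\mathbb R^d\times[t_0,T]\times[-1,1]$ be the set of parameters $(x,t,\varepsilon)$.

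### 4.1. Continuity and smoothness

**Theorem 4.1 (Arbitrary flows).**

(a) *For every stochastic flow of $C^1$-diffeomorphisms, $\rho$ is a continuous map from $\Theta$ to $L^1(\mathbb R^d)$, and $\mathcal D_\varphi$ is lower semicontinuous on $\Theta$. If $\varphi(0+)+\varphi'(\infty)<\infty$, then $\mathcal D_\varphi$ is bounded and continuous on $\Theta$.*

(b) *If $\varphi(0+)+\varphi'(\infty)=\infty$, there is a smooth deterministic flow for which $t\mapsto\mathcal D_{\varphi,1}(0,t_0,t)$ is finite but is discontinuous at a point of $(t_0,T)$. If $\varphi$ is also admissible, this flow has $\mathcal D_\varphi<\infty$ on all of $\Theta$.*

**Theorem 4.2 (Flows of SDEs).** *The following are equivalent.*

(a) *$\varphi$ is admissible.*

(b) *For every SDE satisfying Assumption 1 and all $t_0<T$, the function $\mathcal D_\varphi$ is bounded and continuous on $\Theta$.*

(c) *For every SDE with smooth, autonomous, periodic coefficients, $\liminf_{\varepsilon\downarrow0}\mathcal D_{\varphi,\varepsilon}(0,0,1)<\infty$.*

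**Theorem 4.3 (Expansion).** *Let Assumption 2 hold and let $\varphi$ be smoothly admissible. Then the derivatives $\partial_t^a\partial^\alpha_{(x,\varepsilon)}\mathcal D_\varphi$, with $a\in\{0,1\}$ and $\alpha$ arbitrary, exist and are bounded and continuous on $\Theta$. There are bounded continuous functions $\mathcal R^{(j)}(x,t)$ such that, for each $n\ge1$,*
$$\sup_{x\in\mathbb R^d,\;t_0<t\le T}\Big|\mathcal R_{\varphi,\varepsilon}-\mathcal R_{\varphi,0}-\sum_{j=1}^{n-1}\varepsilon^{2j}\mathcal R^{(j)}\Big|\le C_n\varepsilon^{2n}.\tag{4.1}$$
*The expansion may be differentiated in $x$ any number of times. If $\varphi''(1)>0$, there is such an equation with $\mathcal R^{(1)}\not\equiv0$.*

**Remark 4.4.** The condition $\varphi(0+)+\varphi'(\infty)<\infty$ is the classical condition for a divergence to be bounded [15]. Theorem 4.1(b) applies to KL and shows that the finiteness hypothesis of [6, Theorem 4.12] is insufficient. This is not caused by our conventions. At $x=0$ and fixed $\varepsilon$ they agree with those of [6], and the proof of finiteness works wherever the cloud is centred.

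### 4.2. Estimates for the likelihood ratio

The density $\rho$ is a mixture with no usable closed form. The next two propositions give the control that we need.

**Proposition 4.5.** *Under Assumption 1 there are $\delta>0$ and $q>1$ such that*
$$\sup_\Theta\ \mathbb E\left[\left(\frac{w_\delta(r(Z))}{r(Z)}\right)^{q}\right]<\infty.$$

*Proof.* All constants are uniform on $\Theta$.

*Large values of $r$.* By (3.1), Jensen's inequality and (3.3),
$$\mathbb E\rho(Z)=\int\rho^2\le\mathbb E\int(\rho^\omega)^2=\mathbb E\int\frac{\eta^2}{|\det DF|}\le C.$$
So $\log^+\rho(Z)$ has an exponential tail. The variable $\zeta=\log(e+r(Z))$ satisfies
$$1\le\zeta\le C+\log^+\rho(Z)+C|Z|^2.$$
Hence (3.3) and (3.8) give $\mathbb E\zeta^p\le e^{Cp^2}$ for $p\ge1$. Markov's inequality with $p=s/(2C)$ yields $\mathbb P(\log\zeta>s)\le e^{-s^2/(4C)}$ for $s\ge2C$. Therefore, for some $c>0$,
$$\mathbb E\exp\big(c(\log\zeta)^2\big)\le C.\tag{4.2}$$

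*Small values of $r$.* We use negative moments as in Kunita's proof of the homeomorphism property. For $R\ge1$ and $|v|=1$ put $G(v)=F(Rv)/R$. By (3.4), or by (3.3) if $\varepsilon=0$,
$$\|G(v)-G(v')\|_{L^p}\le C_p|v-v'|,\qquad\big\||G(v)|^{-1}\big\|_{L^p}\le C_p,$$
with constants independent of $R$. By Hölder's inequality, $v\mapsto|G(v)|^{-1}$ is uniformly Lipschitz into every $L^p$. Kolmogorov's criterion on the sphere then gives $\mathbb E\max_v|G(v)|^{-1}\le C$.

Thus, for some $c_0>0$ and every $R\ge1$, the event $\{\min_{|y|=R}|F(y)|>c_0R\}$ has probability at least $1/2$. On this event $F(B_R)\supset B_{c_0R}$, because $F$ is a homeomorphism fixing $0$. For a Borel set $B$, change of variables and the Cauchy–Schwarz inequality give
$$\tfrac12\operatorname{vol}(B\cap B_{c_0R})\le\mathbb E\int_{B_R}\mathbf 1_B(F(y))\,|\det DF(y)|\,dy\le Ce^{CR^2}\,\mathbb P(Z\in B)^{1/2}.$$
The last step uses (3.3) and the bound $\eta\ge e^{-CR^2}$ on $B_R$. Since $\eta$ is bounded and has Gaussian tails,
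$$\mathbb P(Y\in B)\le Ce^{CR^2}\,\mathbb P(Z\in B)^{1/2}+Ce^{-cR^2}.$$

Take $B=\{r<u\}$ with $u$ small, so that $\mathbb P(Z\in B)\le u$. Choose $R^2$ to be a small multiple of $\log(1/u)$. We obtain $\mathbb P(r(Y)<u)\le Cu^{c_1}$ for some $c_1>0$. Consequently
$$\mathbb E\,r(Z)^{-q(1+\delta)}=\mathbb E\,r(Y)^{1-q(1+\delta)}\le C$$
whenever $q(1+\delta)-1<c_1$. Together with (4.2), this proves the claim for $\delta$ and $q-1$ small. ∎

**Proposition 4.6.** *Under Assumption 2, $\rho$ has a strictly positive version with the following property. For every $\partial=\partial_t^a\partial^\alpha_{(x,\varepsilon)}$ with $a\le1$, the derivative $\partial\rho$ exists and is continuous on $\Theta\times\mathbb R^d$, and*
$$\sup_\Theta\ \mathbb E\big|(\partial\rho/\rho)(Z)\big|^p<\infty\qquad(1\le p<\infty).$$

*Proof.* See Appendix A.1.

### 4.3. Proofs of Theorems 4.1–4.3

*Proof of Theorem 4.1.* (a) Almost surely, $F$ and $DF$ are jointly continuous in the parameters and $y$. By the implicit function theorem, $F^{-1}(z)$ is continuous in the parameters, and hence so is $\rho^\omega(z)$. Scheffé's lemma makes $\rho^\omega$ continuous in $L^1$. Dominated convergence in $\omega$ does the same for $\rho$.

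Along a convergent sequence of parameters we therefore have $r_n\to r$ in $L^1(\eta)$, and $\varphi(r_n)\to\varphi(r)$ in $\eta$-measure. Fatou's lemma gives lower semicontinuity. If $\varphi(u)\le C(1+u)$, then $\mathcal D_\varphi\le2C$ and the functions $\varphi(r_n)$ are uniformly integrable. Their integrals therefore converge.

(b) Let $\psi_s$ be the flow of a smooth vector field that is supported in $B_1$ and equals $-y$ on $B_{1/2}$. Let $\psi^n_s$ be its translate to the ball $B_1(4ne_1)$, $n\ge1$. It fixes $0$.

For $s>0$, the map $\psi_s^n$ sends $B=B_{1/2}(4ne_1)$ onto the concentric ball $S_s$ of radius $e^{-s}/2$. Apply (3.6) to the map $\psi^n_s$ with the set $S_s$, and to the map $\psi^n_{-s}$ with the set $B$. As $s\to\infty$, the two lower bounds tend to $\mathbb P(Y\in B)\varphi'(\infty)$ and $\mathbb P(Y\in B)\varphi(0+)$. One of these is infinite. So there is $s_n\in\mathbb R$ for which the law of $\psi^n_{s_n}(Y)$ has divergence at least $n$ from $\eta$.

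Choose smooth functions $a_n(t)$ with disjoint supports in $(t_0,t_*)$, where $t_*<T$. Let the supports converge to $t_*$, and let $a_n$ take the value $s_n$. Define $\phi_{t_0,t}=\psi^n_{a_n(t)}$ on $B_1(4ne_1)$, and let it be the identity elsewhere. The balls are disjoint and locally finite, so this is a smooth flow. At each time it is the identity outside a compact set.

For $x=0$ and $\varepsilon=1$, the ratio $r$ is therefore bounded away from $0$ and $\infty$ at each time, and the divergence is finite. It vanishes at $t_*$ and is unbounded near $t_*$.

For any other parameters, $F$ is bi-Lipschitz and fixes $0$. Hence $|\log r(z)|\le C(1+|z|^2)$ and $|Z|\le C|Y|$, with $C$ depending on $t$. This gives $\int w_\delta(r)\eta<\infty$ for small $\delta$, which proves the last assertion. ∎

*Proof of Theorem 4.2.* (a)⇒(b). Proposition 4.5 and Hölder's inequality give
$$\int_B\varphi(r)\,\eta\le C\,\mathbb P(Z\in B)^{1-1/q}$$
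for all Borel sets $B$. Taking $B=\mathbb R^d$ gives boundedness. Along a convergent sequence of parameters, the $r_n$ converge in $L^1(\eta)$. So $\sup_n\mathbb P(Z_n\in B)\to0$ as $\mathbb P(Y\in B)\to0$. The functions $\varphi(r_n)$ are thus uniformly integrable, and continuity follows as before.

(b)⇒(c) is immediate.

(c)⇒(a). Consider $dX^i=\alpha\sin X^i\,dt+\beta\sin X^i\,dW$, $1\le i\le d$, with one scalar Brownian motion. At $x=0$, $t_0=0$, $t=1$ we have
$$Z^0=e^{\alpha-\beta^2/2+\beta W_1}\,Y.$$
By (c) and lower semicontinuity, $\mathcal D_{\varphi,0}<\infty$ for all $\alpha,\beta$. For large $R$, the tail $q_R=\mathbb P(|Y|>R)$ lies between $e^{-R^2/\kappa^2}$ and $e^{-R^2/(4\kappa^2)}$.

First take $\beta=0$ and $\alpha<0$. By (2.1), $r(z)\le e^{-k|z|^2}$ for large $|z|$, where $k=(e^{-2\alpha}-1)/(4\kappa^2)$. Hence $\mathcal D_{\varphi,0}\ge q_R\,\varphi(e^{-kR^2})$ for large $R$. This shows $\varphi(u)=O(u^{-1/(k\kappa^2)})$ as $u\to0$, and $k$ can be taken arbitrarily large.

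Next take $\alpha=\beta^2/2$ with $\beta>0$. For large $R$,
$$p_R:=\mathbb P(|Z^0|>R)\ge\mathbb P(|Y|>1)\,\mathbb P(\beta W_1>\log R)\ge e^{-(\log R)^2/\beta^2},$$
and so $p_R/q_R\ge e^R$. By (3.6) and the monotonicity of $\varphi(u)/u$, we get $\mathcal D_{\varphi,0}\ge p_R\,e^{-R}\varphi(e^R)$. Thus
$$\varphi(u)=O\big(u\,e^{(\log\log u)^2/\beta^2}\big),\qquad u\to\infty.$$
Since $\beta$ is arbitrary, $\varphi$ is admissible. ∎

*Proof of Theorem 4.3.* Let $\partial$ be as in Proposition 4.6. By the chain rule, $\partial(\eta\varphi(r))$ is continuous and is a finite linear combination of terms
$$\rho\cdot\frac{r^j\varphi^{(j)}(r)}{r}\prod_{i=1}^j\frac{\partial_{(i)}\rho}{\rho},$$
where the $\partial_{(i)}$ are derivatives of the same kind. Propositions 4.5 and 4.6 and Hölder's inequality give
$$\int_{|z|\ge R}|\partial(\eta\varphi(r))|\,dz\le C\,\mathbb P(|Z|\ge R)^{c},\qquad R\ge0.$$
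By (3.8), the right side tends to $0$ uniformly on $\Theta$ as $R\to\infty$. Hence $\int_{B_R}\eta\varphi(r)$ converges uniformly, together with all these derivatives. This proves the first assertion.

Since $\mathcal D_\varphi$ vanishes at $t=t_0$,
$$\mathcal R_{\varphi,\varepsilon}(x,t_0,t)=\int_0^1(\partial_t\mathcal D_{\varphi,\varepsilon})\big(x,t_0,t_0+s(t-t_0)\big)\,ds.$$
So all $(x,\varepsilon)$-derivatives of $\mathcal R_\varphi$ are bounded and continuous up to $t=t_0$.

Replacing $\varepsilon$ by $-\varepsilon$ in (2.2) replaces $F(y)$ by $-F(-y)$. As $\eta$ is even, this replaces $\rho(z)$ by $\rho(-z)$ and leaves the divergence unchanged. Thus $\mathcal R_{\varphi,\varepsilon}$ is even in $\varepsilon$. Taylor's theorem gives (4.1) and its $x$-derivatives.

For the last assertion take $\sigma=0$, $b(x)=(1-\cos x_1)e_1$ and $t_0=0$. Then $\phi_{0,t}(x)=x+\tfrac t2x_1^2e_1+O(|x|^3)$. At $x=0$ and $\varepsilon=0$ we have $r\equiv1$ and $\partial_\varepsilon\rho=-\tfrac t2\partial_{z_1}(z_1^2\eta)$. Since $\varphi'(1)=0$,
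$$\mathcal R^{(1)}(0,t)=\frac{t\,\varphi''(1)}8\int\frac{\big(\partial_{z_1}(z_1^2\eta)\big)^2}{\eta}\,dz>0.\qquad∎$$

## 5. Divergence rates and moment Lyapunov exponents on a growing time horizon

### 5.1. The lifetime of the linearisation

In this section $\varphi$ is the KL generator and is dropped from the notation. The letter $t$ now denotes elapsed time. Put
$$L=\log(1/\varepsilon),\qquad\|g\|_t=\sup_{t_0\ge0,\;x}|g(x,t_0,t_0+t)|.$$
If $\Lambda(2)>0$, convexity gives $\Lambda'(2+)\ge\Lambda'(2-)\ge\Lambda(2)/2>0$.

**Theorem 5.1.** *Let Assumption 1 hold, let $b$ and $\sigma$ be bounded, and suppose $\Lambda(2)>0$. Let $\varepsilon\downarrow0$ and $t=t(\varepsilon)\to\infty$.*

(a) *If $\limsup t/L<1/\Lambda'(2+)$, then $\|\mathcal R_\varepsilon-\mathcal R_0\|_t\,/\,\|\mathcal R_0\|_t\to0$.*

(b) *If $\liminf t/L>1/\Lambda'(2-)$, then $\|\mathcal R_\varepsilon\|_t\,/\,\|\mathcal R_0\|_t\to0$.*

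This covers non-autonomous, degenerate and deterministic equations. The threshold is sharp whenever $\Lambda$ is differentiable at $2$. To resolve the transition itself we add a non-degeneracy condition.

**Assumption 3.** The coefficients are smooth, autonomous and periodic. At some time $t_*>0$, the projective process $(\phi_{0,t}(x),[D\phi_{0,t}(x)v])$ on $\mathsf P=\mathbb T^d\times\mathbb{RP}^{d-1}$ has a continuous, strictly positive transition density.

**Theorem 5.2.** *Let Assumption 3 hold and suppose $\Lambda(2)>0$. Then $\Lambda$ is analytic near $2$ and $\Lambda''(2)>0$. With $\gamma=\Lambda'(2)$ and $\varsigma=\sqrt{\Lambda''(2)}$,*
$$\lim_{t\to\infty}\ \sup_{x,\;0<\varepsilon\le1}\left|\frac{\mathcal R_\varepsilon(x,0,t)}{\mathcal R_0(x,0,t)}-\mathsf N\!\left(\frac{L-\gamma t}{\varsigma\sqrt t}\right)\right|=0.$$

**Remark 5.3.** In Theorem 5.2 we have $\gamma>\Lambda(2)/2$. At the time $L/\gamma$, the root-mean-square separation is therefore still $O(\varepsilon^{1-\Lambda(2)/(2\gamma)})$, which tends to $0$. The linearisation fails this early because the field is dominated by rare, strongly stretched trajectories. The dominance of such trajectories in moments is familiar in physics [9]. Moment Lyapunov exponents were used to study the two-point motion near the diagonal by Baxendale and Stroock [3].

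### 5.2. Proofs of Theorems 5.1 and 5.2

All constants are uniform in $t_0$, $x$ and $\varepsilon\in[0,1]$, so we take $t_0=0$. We first reduce the field to a second moment.

**Lemma 5.4.** *Under Assumption 1,*
$$\Big|\mathcal D_\varepsilon-\frac{\mathbb E|Z^\varepsilon|^2}{2\kappa^2}\Big|\le C\big(1+t+m_2(t)^{1/2}\big).$$
*If $\Lambda(2)>0$, the right side is $o(m_2(t))$, and $\|\mathcal D_0\|_t\ge c\,m_2(t)$ for large $t$.*

*Proof.* Convexity of KL, (3.1) and Liouville's formula give
$$\mathcal D_\varepsilon\le\mathbb E\big[V(Z)-V(Y)-\log\det DF(Y)\big]\le\mathbb EV(Z)+C(1+t).$$
The KL divergence of $\rho$ from the density proportional to $e^{-|z|}$ is non-negative. This gives $\mathcal D_\varepsilon\ge\mathbb EV(Z)-\mathbb E|Z|-C$. Now use $|V_1(z)|\le C(1+|z|)$ and (3.8).

The last assertions follow from (3.7) and from $\mathbb E|Z^0|^2\ge c\,\mathbb E\|D\phi_{0,t}(x)\|^2$, which holds because $Y$ has non-degenerate covariance. ∎

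Next we compare the nonlinear and linear motions by the telescoping sum familiar from numerical analysis [11]. Let $t\ge1$, $n=\lceil t\rceil$ and $t_k=kt/n$, so the steps have length in $[\frac12,1]$. Put
$$X_k=\phi_{0,t_k}(x),\qquad\xi_k=\varepsilon D\phi_{0,t_k}(x)Y,\qquad\Phi_{j,k}(v)=\phi_{t_j,t_k}(X_j+v)-X_k.$$
Let $\mathcal F_k$ be generated by $Y$ and the noise up to time $t_k$. Then $\varepsilon Z^\varepsilon=\Phi_{0,n}(\xi_0)$ and $\varepsilon Z^0=\xi_n$. With $\Delta_k=\Phi_{k,n}(\xi_k)-\Phi_{k+1,n}(\xi_{k+1})$, every random index $\tau\le n$ satisfies
$$\varepsilon Z^\varepsilon-\Phi_{\tau,n}(\xi_\tau)=\sum_{k<\tau}\Delta_k.\tag{5.1}$$

**Lemma 5.5.** *Under Assumption 1,*
$$\mathbb E\big[|\Delta_k|^2\mid\mathcal F_k\big]\le C\,m_2(t-t_{k+1})\min(|\xi_k|^2,|\xi_k|^4).$$

*Proof.* Put $\xi'=\Phi_{k,k+1}(\xi_k)$, so that $\Delta_k=\Phi_{k+1,n}(\xi')-\Phi_{k+1,n}(\xi_{k+1})$. Integrating the derivative along the segment and using independence of increments gives
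$$\mathbb E\big[|\Delta_k|^2\mid\mathcal F_{k+1}\big]\le m_2(t-t_{k+1})\,|\xi'-\xi_{k+1}|^2.$$
Moreover,
$$\xi'-\xi_{k+1}=\int_0^1\big(D\phi_{t_k,t_{k+1}}(X_k+s\xi_k)-D\phi_{t_k,t_{k+1}}(X_k)\big)\xi_k\,ds.$$
Given $\mathcal F_k$, its second moment is at most $C|\xi_k|^2$ by (3.3), and at most $C|\xi_k|^4$ by (3.5). ∎

*Proof of Theorem 5.1.* (a) Choose $g>\Lambda'(2+)$ with $L\ge gt$ eventually. Then choose $a\in(0,1]$ and $\beta>0$ with $\Lambda(2+a)-\Lambda(2)+\beta<ag$.

Bound the minimum in Lemma 5.5 by $|\xi_k|^{2+a}$. Since $0<\Lambda(2)\le\Lambda(2+a)$, (3.7) gives
$$\mathbb E|\Delta_k|^2\le C\varepsilon^{2+a}e^{(\Lambda(2+a)+\beta)t}.$$
By (5.1) with $\tau=n$,
$$\frac{\mathbb E|Z^\varepsilon-Z^0|^2}{m_2(t)}\le Cn^2\exp\big((\Lambda(2+a)-\Lambda(2)+\beta-ag)\,t\big)\to0.$$
With (3.8), this gives $\mathbb E|Z^\varepsilon|^2-\mathbb E|Z^0|^2=o(m_2(t))$. Apply Lemma 5.4.

(b) Choose $g<\Lambda'(2-)$ with $L\le gt$ eventually. Then choose $a\in(0,1]$ and $\beta>0$ with $ag+\beta<\Lambda(2)-\Lambda(2-a)$.

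The separation $\varepsilon Z^\varepsilon$ is the sum of $\varepsilon Y$, a drift bounded by $Ct$, and a martingale with quadratic variation at most $Ct$. The exponential martingale inequality gives $\mathbb P(\varepsilon|Z^\varepsilon|>t^2)\le Ce^{-ct^3}$ for large $t$. Splitting on this event and using (3.8),
$$\mathbb E|Z^\varepsilon|^2\le C(t^2/\varepsilon)^a\,m_{2-a}(t)+C\,m_4(t)^{1/2}e^{-ct^3/2}.$$
By (3.7) and the choice of $a$ and $\beta$, both terms are $o(m_2(t))$. Apply Lemma 5.4. ∎

For Theorem 5.2 we weight trajectories by their linearised squared separation:
$$M=\mathbb E|\xi_n|^2,\qquad\mathbb Q(A)=M^{-1}\,\mathbb E\big[|\xi_n|^2\mathbf 1_A\big].$$
The probability measure $\mathbb Q$ does not depend on $\varepsilon>0$.

**Lemma 5.6.** *Under the hypotheses of Theorem 5.2, $\Lambda$ is analytic near $2$ and $\Lambda''(2)>0$. For $p$ near $2$ and all $s\ge0$, $x$ and $v$,*
$$c\,e^{\Lambda(p)s}|v|^p\le\mathbb E|D\phi_{0,s}(x)v|^p\le C\,e^{\Lambda(p)s}|v|^p.\tag{5.2}$$
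*Moreover, uniformly in $x$ and $u\in\mathbb R$,*
$$\mathbb Q\big(\log|Z^0|\le\gamma t+u\varsigma\sqrt t\,\big)\to\mathsf N(u),\qquad t\to\infty.\tag{5.3}$$

*Proof.* See Appendix A.2.

*Proof of Theorem 5.2.* By (5.2), $m_2(s)\le Ce^{\Lambda(2)s}$ and $\mathbb E|\xi_k|^2\asymp\varepsilon^2e^{\Lambda(2)t_k}$. By Lemma 5.4 it suffices to prove the statement for $\mathbb E|\varepsilon Z^\varepsilon|^2/M$ in place of $\mathcal R_\varepsilon/\mathcal R_0$. Set
$$K=e^{t^{1/5}},\qquad\ell=\lceil t^{1/4}\rceil,\qquad K_1=e^{t^{1/3}},\qquad\tau=n\wedge\min\{k:|\xi_k|>1/K\}.$$

*Step 1: before $\tau$ the motion is almost linear.* On the event $\{k<\tau\}\in\mathcal F_k$ we have $|\xi_k|\le1/K$. Lemma 5.5 gives $\mathbb E[|\Delta_k|^2;\,k<\tau]\le CM/K^2$. The sum in (5.1) therefore has second moment at most $Cn^2M/K^2=o(M)$. Since $\mathbb E|\varepsilon Z^\varepsilon|^2\le CM$,
$$\mathbb E|\varepsilon Z^\varepsilon|^2=\mathbb E|\Phi_{\tau,n}(\xi_\tau)|^2+o(M).$$

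*Step 2: trajectories stopped early are negligible.* Let $k\le n-\ell$. On $\{\tau=k\}$, boundedness of the coefficients gives
$$\mathbb E\big[|\Phi_{k,n}(\xi_k)|^2\mid\mathcal F_k\big]\le C(|\xi_k|^2+t^2)\le Ct^2K^2|\xi_k|^2.$$
These indices together contribute at most $Cnt^2K^2e^{-\Lambda(2)\ell/2}M=o(M)$.

For $n-\ell<k<n$, the same conditional expectation is at most $m_2(t-t_k)|\xi_k|^2$. By (5.2), this is at most $C\,\mathbb E[|\xi_n|^2\mid\mathcal F_k]$. On $\{\tau=n\}$ we have $\Phi_{\tau,n}(\xi_\tau)=\xi_n$. Therefore
$$\frac{\mathbb E|\varepsilon Z^\varepsilon|^2}{M}=\mathbb Q(\tau=n)+O\big(\mathbb Q(n-\ell<\tau<n)\big)+o(1).\tag{5.4}$$

*Step 3: comparing $\tau$ with the endpoint $\xi_n$.* Fix $a>0$ so small that (5.2) holds for $p=2\pm a$. On $\{\tau=k\}$ with $k<n$ we have $|\xi_k|^{2-a}\le K^a|\xi_k|^2$. Conditioning on $\mathcal F_k$ and using $\Lambda(2-a)\le\Lambda(2)$,
$$\mathbb Q\big(\tau<n,\ |\xi_n|\le1/K_1\big)\le\frac{K_1^{-a}}M\sum_{k<n}\mathbb E\big[|\xi_n|^{2-a};\,\tau=k\big]\le Cn\,(K/K_1)^a\to0.$$
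Conditioning instead on $\mathcal F_{n-\ell}$,
$$\mathbb Q\big(\tau>n-\ell,\ |\xi_n|>K_1\big)\le\frac{K_1^{-a}}M\,\mathbb E\big[|\xi_n|^{2+a};\,|\xi_{n-\ell}|\le1\big]\le CK_1^{-a}e^{C\ell}\to0.$$
It follows that
$$\mathbb Q(|\xi_n|\le1/K_1)-o(1)\le\mathbb Q(\tau=n)\le\mathbb Q(\tau>n-\ell)\le\mathbb Q(|\xi_n|\le K_1)+o(1).$$

Now $\log|\xi_n|=\log|Z^0|-L$ and $\log K_1=o(\sqrt t)$. By (5.3), both outer terms equal $\mathsf N\big((L-\gamma t)/(\varsigma\sqrt t)\big)+o(1)$. So does $\mathbb Q(\tau=n)$, and $\mathbb Q(n-\ell<\tau<n)\to0$. All errors are uniform in $x$ and $\varepsilon$, and (5.4) completes the proof. ∎

## 6. Case study

Consider the incompressible flow on $\mathbb T^2$, of the type studied in [2], given by
$$dX^1=\sin X^2\,dW^1+\cos X^2\,dW^2,\qquad dX^2=\sin X^1\,dW^3+\cos X^1\,dW^4.$$
Its linearisation is $dv_1=v_2\,dB^1$, $dv_2=v_1\,dB^2$, where
$$dB^1=\cos X^2\,dW^1-\sin X^2\,dW^2,\qquad dB^2=\cos X^1\,dW^3-\sin X^1\,dW^4.$$
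By Lévy's theorem, $X^1,X^2,B^1,B^2$ are independent Brownian motions.

Write $v=|v|(\cos\vartheta,\sin\vartheta)$, and put $A(\vartheta)=1-\frac12\sin^22\vartheta$ and $dJ=\sin\vartheta\cos\vartheta\,(dB^1+dB^2)$. Itô's formula gives
$$d\vartheta=\tfrac14A'\,dt+\cos^2\!\vartheta\,dB^2-\sin^2\!\vartheta\,dB^1,\qquad d\log|v|=(A-\tfrac12)\,dt+dJ.$$
The angle is independent of $X$ and has diffusion coefficient $A\ge\frac12$, so Assumption 3 holds. The process $e^{-t}|v_t|^2/|v_0|^2$ is the stochastic exponential of $2J$, so $\Lambda(2)=1$.

By Girsanov's theorem, under $\mathbb Q$ the two drifts become $-A'/4$ and $\frac32-A$. The invariant density of the angle is proportional to $A^{-1/2}$ under $\mathbb P$, and to $A^{-3/2}$ under $\mathbb Q$. The ergodic theorem and (5.3) give the top Lyapunov exponent $\lambda_1$ and the slope $\gamma$:
$$\lambda_1=\frac{\int A^{1/2}}{\int A^{-1/2}}-\frac12\approx0.228,\qquad\gamma=\frac32-\frac{\int A^{-1/2}}{\int A^{-3/2}}\approx0.814.$$
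The linearised KL field thus stops being accurate at $t\approx1.23\log(1/\varepsilon)$. The usual predictability time, $\lambda_1^{-1}\log(1/\varepsilon)\approx4.38\log(1/\varepsilon)$, is more than three times as long.

## 7. Conclusions and future work

For clouds of the form (2.1), Theorems 4.1 and 4.2 identify the divergences whose fields are always finite and continuous. For smooth data, Theorem 4.3 shows that the linearised field has error $O(\varepsilon^2)$ on bounded time intervals. For KL, Theorems 5.1 and 5.2 show, under their hypotheses, that the slope of $\Lambda$ at $2$ governs how long the approximation lasts.

If $\Lambda$ has a corner at $2$, Theorem 5.1 leaves a range of times undecided. We have not determined the time horizon for other unbounded divergences, nor treated separations reduced modulo the lattice on a torus.

## Appendix A. Further proofs

### A.1. Proof of Proposition 4.6

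We integrate by parts in the initial perturbation. This is a finite-dimensional form of the standard argument of Malliavin calculus [16], and it needs no assumption on the rank of $\sigma$.

Write $\theta=(x,\varepsilon)$. Let $\mathcal S$ be the class of random fields $H(\theta,t,y)$, determined by the noise and smooth in $(\theta,y)$, such that $H$ and each of its $(\theta,y)$-derivatives

- is almost surely continuous in $(\theta,t,y)$, and
- has, for every finite $p$, an $L^p(\mathbb P)$ norm bounded by a polynomial in $|y|$, uniformly on $\Theta$.

The class $\mathcal S$ is an algebra closed under these derivatives. By Theorem 3.1 and (2.1), it contains the components of $F$, $(DF)^{-1}$ and $\nabla V$. Inside expectations we evaluate its elements at $y=Y$. They are then bounded in every $L^p$, and hence continuous on $\Theta$ in every $L^p$. This justifies the differentiations under the expectation below.

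For $H\in\mathcal S$ put
$$I_iH=-\eta^{-1}\sum_j\partial_{y_j}\big(\eta\,H\,((DF)^{-1})_{ji}\big)\in\mathcal S.$$
Let $f$ be smooth and bounded, with bounded derivatives. Since $(\partial_if)\circ F=\sum_j((DF)^{-1})_{ji}\,\partial_{y_j}(f\circ F)$,
$$\mathbb E[\partial_if(Z)\,H]=\mathbb E[f(Z)\,I_iH].\tag{A.1}$$
There is no boundary term, because $f(F)\,\eta H((DF)^{-1})_{ji}$ belongs to $W^{1,1}(\mathbb R^d)$ almost surely. For a coordinate $\theta_l$ it follows that
$$\partial_{\theta_l}\mathbb E[f(Z)H]=\mathbb E\Big[f(Z)\Big(\partial_{\theta_l}H+\sum_iI_i(H\,\partial_{\theta_l}F_i)\Big)\Big].$$

As a process in $t$, the map $F$ satisfies $dF=\hat b\,dt+\hat\sigma\,dW$, where
$$\hat b=\int_0^1\nabla b\big(t,\phi_{t_0,t}(x)+s\varepsilon F\big)F\,ds$$
and $\hat\sigma$ is defined in the same way from $\sigma$. Their components lie in $\mathcal S$. Itô's formula and (A.1) give
$$\partial_t\mathbb Ef(Z)=\mathbb E\Big[f(Z)\Big(\sum_iI_i\hat b_i+\tfrac12\sum_{i,j}I_jI_i(\hat\sigma\hat\sigma^{\mathsf T})_{ij}\Big)\Big].$$
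Hence, for each $\partial$ in the proposition, there is $H_\partial\in\mathcal S$ with $\partial\,\mathbb Ef(Z)=\mathbb E[f(Z)H_\partial]$.

Take $f(z)=e^{ik\cdot z}$ and apply (A.1) repeatedly. This shows that $\partial\,\mathbb Ee^{ik\cdot Z}$ is continuous and decays faster than any power of $|k|$, uniformly on $\Theta$. Fourier inversion gives a version of $\rho$ for which every $\partial\rho$ is continuous.

This version is strictly positive. Indeed, $z\mapsto\mathbb E\rho^\omega(z)$ is positive and, by Fatou's lemma, lower semicontinuous. It is therefore bounded below by a positive constant on each ball, and it equals the continuous version almost everywhere.

Finally, $\int f\,\partial\rho=\mathbb E[f(Z)H_\partial]$ for all $f\in C_c^\infty$. Thus $(\partial\rho/\rho)(Z)=\mathbb E[H_\partial\mid Z]$, and the conditional Jensen inequality gives the moment bounds. ∎

### A.2. Proof of Lemma 5.6

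We use the twisted semigroup method of [1, 3]. Let $w_t$ be the projective process started at $w=(x,[v])$, and put $S_t=\log(|D\phi_{0,t}(x)v|/|v|)$. The operators
$$T^p_tg(w)=\mathbb E_w\big[e^{pS_t}g(w_t)\big]$$
form a semigroup on $C(\mathsf P)$. By (3.3), they are entire functions of $p$.

*Spectral gap.* The transition density is bounded, so the Cauchy–Schwarz inequality shows that $T^p_{t_*}$ maps $L^2(\mathsf P)$ boundedly into $C(\mathsf P)$. A bounded sequence in $C(\mathsf P)$ has a subsequence that converges weakly in $L^2$. One application of $T^p_{t_*}$ makes it converge pointwise and boundedly, hence in $L^2$. A second application makes it converge uniformly. So $T^p_{2t_*}$ is compact. For real $p$ it maps nonzero non-negative functions to strictly positive ones.

By the Krein–Rutman theorem [8, §19], its spectral radius is an algebraically simple eigenvalue, with strictly positive eigenfunction and eigenfunctional. The rest of the spectrum has strictly smaller modulus. By analytic perturbation theory [12, Ch. VII], this eigenvalue and its projection $\Pi_p$ are analytic near $p=2$, and the gap is uniform there.

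Let $h_p=\Pi_p1>0$. Since the operators $T_t^p$ commute, $T^p_th_p=c_p(t)h_p$ with $c_p$ multiplicative. Comparing $h_p$ with constants gives $c_p(t)\asymp T^p_t1\asymp m_p(t)$, uniformly on $\mathsf P$. Hence $c_p(t)=e^{\Lambda(p)t}$. This proves analyticity of $\Lambda$ and (5.2). The gap also gives $e^{-\Lambda(p)t}T^p_t1\to h_p$, uniformly on $\mathsf P$ and for real $p$ near $2$.

*Positivity of $\Lambda''(2)$.* Put
$$G_p=pS_{t_*}-\Lambda(p)t_*+\log h_p(w_{t_*})-\log h_p(w),\qquad g_j=\partial_p^j\log h_p\big|_{p=2}.$$
Differentiating the identity $\mathbb E_we^{G_p}=1$ twice at $p=2$ gives
$$\mathbb E_w\big[e^{G_2}(G_2')^2\big]=\Lambda''(2)\,t_*-\mathbb E_w\big[e^{G_2}\big(g_2(w_{t_*})-g_2(w)\big)\big].$$
Convexity gives $\Lambda''(2)\ge0$. Suppose $\Lambda''(2)=0$, and take $w$ to be a minimum point of $g_2$. The law of $w_{t_*}$ has full support, so the identity forces $g_2$ to be constant. Then $G_2'=0$ almost surely for every $w$, that is,
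$$S_{t_*}=\gamma t_*+g_1(w)-g_1(w_{t_*}).$$
By iteration and continuity in $w$, almost surely $S_{kt_*}\ge\gamma kt_*-C$ for all $k$ and $w$. Since $\gamma>0$, we get $\det D\phi_{0,kt_*}>1$ everywhere for large $k$. This is impossible for a diffeomorphism of the torus.

*Central limit theorem.* Uniformly in $x$ and for $p$ near $2$,
$$\mathbb E|Z^0|^p=e^{\Lambda(p)t}\Big(\mathbb E\big[|Y|^ph_p(x,[Y])\big]+o(1)\Big).$$
For each real $s$ we therefore have, uniformly in $x$,
$$\mathbb E_{\mathbb Q}\exp\Big(s\,\frac{\log|Z^0|-\gamma t}{\sqrt t}\Big)=e^{-s\gamma\sqrt t}\,\frac{\mathbb E|Z^0|^{2+s/\sqrt t}}{\mathbb E|Z^0|^2}\to e^{s^2\varsigma^2/2}.$$
Convergence of moment generating functions gives convergence in law along any choice $x=x(t)$. The limiting distribution function is continuous, so (5.3) follows. ∎

## Glossary

- $Y$, $\eta$: the rescaled initial perturbation and its density, (2.1).
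- $F$, $Z^\varepsilon$: the rescaled centred two-point motion and the image $F(Y)$, (2.2).
- $\rho$, $r$: the density of $Z^\varepsilon$ and the ratio $\rho/\eta$.
- $\mathcal D_{\varphi,\varepsilon}$, $\mathcal R_{\varphi,\varepsilon}$: the divergence and the rate field, (2.3). The value $\varepsilon=0$ refers to the derivative flow.
- $m_p$, $\Lambda$: moments of the derivative flow and their growth rate, Definition 3.3.
- $B_R$: the open ball of radius $R$ about $0$. The letters $c,C$ denote positive constants that may change between lines.
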